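# Why Self-Rewarded Reasoning Collapses: A Theoretical Analysis of RLIF Training Dynamics with Unequal Response Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from internal feedback (RLIF) often improves a language model at first and then ruins it, leaving short or repetitive responses. The usual explanation is that confidence and correctness disagree. We prove that collapse needs no such disagreement. We study the pattern-selection model of Chen, Li and Zou with the self-certainty reward, and allow reasoning patterns to have different lengths. Outside an exactly characterized degenerate case, RLIF converges to the shortest pattern from every initial policy, whatever the confidences and success rates. In the high-certainty limit we determine the entire training curve. If confidence ranks the patterns correctly, accuracy first rises to its optimum and then descends a staircase at explicit times. We then let the rest of the response be trained in an arbitrary way. Unless its certainty diverges at an explicit logarithmic rate, the policy collapses to the shortest pattern or repeats it until the budget runs out. With fixed execution, collapse also survives a small KL penalty, and it occurs almost surely under sampled group-relative updates at every learning rate, provided one response always outscores another.

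## 1 Introduction

A language model can improve its reasoning without a verifier by using its own confidence as the reward [2, 3]. These gains are often temporary. Chen, Li and Zou [1] and He et al. [4] report accuracy curves that rise and then fall. Jin et al. [5] observe responses shrinking from about 7,300 tokens to about 1,000 or fewer, together with severe repetition, while self-certainty increases.

Existing theory mostly treats RLIF as selecting what the base model is already confident about. In the framework of [1], the model chooses a reasoning pattern and then executes it, and RLIF converges to the most confident pattern. With random success rates, that pattern is the least accurate one with probability one half. The sharpening account of [4] likewise traces failure to misplaced confidence. Both accounts suggest that a model whose confidence tracks correctness is safe to train.

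We show that it is not. The cause is a term that cancels in [1], where every response has two tokens. The token that selects the pattern has its own self-certainty $C$. Since the reward is an average over tokens, a response of length $\ell$ receives $C/\ell$ from that token. As training makes the selection more decisive, $C$ grows and short responses gain an advantage that they did not have initially.

This observation alone does not imply collapse. Moving toward a shorter pattern makes the selection less decisive, which lowers $C$ again. With two patterns, this feedback can protect the better pattern forever. We prove that a third pattern generically destroys the protection, even if it is never competitive.

Our main contributions are as follows.

- **The limit of RLIF.** We give a necessary and sufficient condition for convergence to the shortest pattern from every initial policy. It holds generically with three or more patterns (Theorem 4.2).
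- **The rise and the fall.** In the high-certainty limit, we identify every pattern that RLIF adopts and the exponent of every switching time (Theorem 4.3).
- **Trainable execution and repetition.** For an arbitrarily trained continuation, we prove that either its certainty diverges logarithmically or the policy collapses. The threshold is sharp when there is one undominated alternative (Theorem 4.4). Sufficient sparsity of the trainable tokens forces collapse (Corollary 4.5), which connects two findings that [1] reports separately.
- **Sampled training.** We prove almost sure collapse under group-relative updates, for every group size and learning rate (Theorem 4.6).

## 2 Related Works

**Reinforcement learning from internal feedback.** Zhao et al. [2] train on self-certainty, and Agarwal et al. [3] train on entropy. Huang et al. [6] formalize self-improvement as sharpening, and He et al. [4] apply this view to intrinsic rewards. Ding [7] obtains collapse under majority-vote rewards from coupling between questions, whereas our mechanism needs only one question. Both [4] and [5] observe that confidence scores can favor brevity or padding. We prove that training creates such a preference even when the initial ranking is correct. Our effect comes from normalizing the reward, and differs from the bias caused by normalizing the GRPO loss [8].

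**Theoretical analyses of softmax policy gradient.** For fixed bandit rewards, softmax policy gradient converges to the best action, with exact gradients [9, 10] and with samples at any constant learning rate [11]. Convergence can be very slow [12]. These results do not apply here, because our rewards and their ordering change with the policy. We use two existing techniques. The substitution $u_r=e^{-\theta_r}$ appears for fixed rewards in Barzdukas et al. [13]. The use of conditional Borel–Cantelli arguments to prove continued exploration follows Mei et al. [11]. To our knowledge, no earlier result proves a rise and collapse under self-certainty when confidence and correctness agree.

## 3 Preliminaries

**The reward.** The *self-certainty* of a next-token distribution $\nu$ is $\mathrm{KL}(\mathrm{Unif}\,\|\,\nu)\ge 0$, where $\mathrm{Unif}$ is uniform on the available tokens. As in [1, 2], a response $y$ to a question $q$ receives

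$$
R_\theta(y)=\frac1{|y|}\sum_{i=1}^{|y|}\mathrm{KL}\big(\mathrm{Unif}\,\|\,\pi_\theta(\cdot\mid q,y_{<i})\big).
$$

**The dynamics.** The current policy scores its responses, and the scores are treated as numbers when the gradient is taken. This is the update in [2] and in the gradient computations of [1]. Its small-step limit is

$$
\dot\theta=\mathbb E_{y\sim\pi_\theta}\big[R_\theta(y)\nabla\log\pi_\theta(y)\big]-\beta\nabla\,\mathrm{KL}(\pi_\theta\|\pi_{\mathrm{ref}}).
\tag{1}
$$

Training starts at $\pi_{\mathrm{ref}}$. We take $\beta=0$ unless stated otherwise.

## 4 Theoretical Characterization of RLIF Training Dynamics

### 4.1 A Framework with Response Lengths

**Selection and execution.** The first token selects a pattern $r\in\{0,\dots,K-1\}$ with probability $\pi_r=e^{\theta_r}/Z$, where $Z=\sum_r e^{\theta_r}$. The logits are free parameters, normalized so that $\sum_r\theta_r=0$. The remaining tokens execute the pattern.

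Pattern $r$ has total length $\ell_r$ and success rate $p_r$. Its execution tokens have expected total self-certainty $S_r\ge0$. The accuracy is $\mathrm{ACC}=\sum_r\pi_rp_r$. We assume that pattern $0$ is the unique shortest pattern, and put

$$
\alpha=\frac1{\ell_0}-\max_{r\ne0}\frac1{\ell_r}>0 .
$$

The selection token has self-certainty $C=\log(Z/K)$. Hence (1) gives

$$
R_r=\frac{C+S_r}{\ell_r},\qquad
\dot\theta_r=\pi_r\Big(R_r-\sum_{r'}\pi_{r'}R_{r'}\Big).
\tag{2}
$$

We first adopt the counterpart of the fixed success rate assumption of [1]. Section 4.4 removes it.

**Assumption 4.1 (Fixed execution).** The execution policy does not change during training. In particular, $S_r$ and $p_r$ are constant.

This holds automatically under (1) if execution tokens are drawn from rows indexed by pattern and position. The choice of such a token does not affect the reward, so its row has zero gradient.

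Under Assumption 4.1 each reward is a line in $C$:

$$
R_r(C)=a_rC+b_r,\qquad a_r=1/\ell_r,\quad b_r=S_r/\ell_r .
$$

We call $b_r$ the *confidence* of pattern $r$. We say that confidence is *aligned* if $b_r>b_{r'}$ implies $p_r>p_{r'}$. In [1] all lengths equal $2$, so the lines are parallel and only confidence matters.

### 4.2 The Limiting Policy

**Theorem 4.2 (Collapse from every initial policy).** *Under Assumption 4.1, the following are equivalent.*

1. *No value $C\ge0$ makes all $K$ rewards $R_r(C)$ equal.*
2. *From every initial policy, $\pi_0(t)\to1$, and hence $\mathrm{ACC}(t)\to p_0$.*

*If these hold, then for each initial policy there is $\beta_0>0$ such that $\pi_0(t)\to1$ for every $\beta\in[0,\beta_0]$.*

Three generic lines have no common point. So for $K\ge3$, the limit is generically independent of all confidences and success rates. A length difference of one token is enough to overturn the equal-length prediction.

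The last statement also differs from the fixed-reward theory. There, any positive KL penalty gives an optimal policy with full support. Here a small penalty does not keep any probability on the longer patterns.

### 4.3 Training Dynamics: The Rise and the Fall

Measured self-certainties are large: Jin et al. [5] report values above 20. We therefore write $b_r=M\bar b_r$ and let $M\to\infty$, with the lengths and the initial selection policy fixed.

Consider the lines $f_r(x)=a_rx+\bar b_r$ and their upper envelope on $[0,\infty)$. Call the envelope *simple* if exactly two lines attain it at each corner, and exactly one attains it elsewhere, including at $x=0$. Let its corners be $x_1<\dots<x_J$, and set $x_0=0$. Let $r_1,\dots,r_{J+1}$ be its successive patterns. Thus $r_1$ is the most confident pattern and $r_{J+1}=0$.

**Theorem 4.3 (The complete training curve).** *Let Assumption 4.1 hold, let $K\ge3$, and suppose that the envelope is simple. Define $\tau_0=0$, $\tau_{J+1}=\infty$, and*

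$$
\tau_j=\frac K{K-2}\,\max\{x_j,\;2x_{j-1}\},\qquad 1\le j\le J .
$$

*For every initial policy, every $1\le j\le J+1$ and every $\tau\in(\tau_{j-1},\tau_j)$,*

$$
\pi_{r_j}\big(e^{M\tau}\big)\longrightarrow1\qquad\text{as }M\to\infty .
$$

Both length and confidence strictly decrease along the envelope. If confidence is aligned, RLIF therefore first reaches the best possible accuracy, $\max_rp_r$. It then passes through ever shorter and less accurate patterns. The switching times are $\exp((\tau_j+o(1))M)$, and their exponents do not depend on the initial selection probabilities.

The proof shows how a switch happens. At a corner, the feedback between two patterns holds $C$ nearly constant. Meanwhile the other $K-2$ logits keep falling. Since the logits sum to zero, the shorter competitor must rise, and eventually it takes over.

### 4.4 Trainable Execution and Repetition

We now generalize the model in two ways.

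**Arbitrary execution.** Each $S_r(t)\ge0$ may be any continuous function. For example, it may come from a neural network trained in any manner, with parameters separate from the selection logits. We measure its growth by

$$
\rho=\limsup_{t\to\infty}\ \max_r\frac{S_r(t)}{\ell_r\log t}.
$$

**Repetition.** A policy that conditions on the last token, as in [1], can return to a context that it has already visited. Fix a budget $N\ge1$. After pattern $0$, the policy returns to the selection context and starts afresh, unless it has already chosen pattern $0$ a total of $N$ times. Every other pattern ends the response. The reward is the average over the whole response, and the selection logits follow (1). The case $N=1$ is (2). For $N>1$, pattern $0$ is a filler phrase.

Call a pattern $j$ *dominated* if there are a pattern $f\ne0$ and $\delta>0$ with $\ell_f\le\ell_j$ and $S_f(t)\ge S_j(t)+\delta$ for all $t$. An example is a first token that leads to long, low-certainty gibberish. Let $m$ be the number of dominated patterns. Let $n=K-1-m\ge1$ be the number of undominated patterns other than $0$.

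**Theorem 4.4 (Collapse or diverging certainty).** *For every $N\ge1$ and every initial policy, if*

$$
\rho<\frac{\alpha\,m}{nK},
\tag{3}
$$

*then $\pi_0(t)\to1$. The limiting response consists of $N$ copies of pattern $0$. For $n=N=1$ and every $K\ge3$, the right side of (3) cannot be increased.*

Length collapse and repetition thus have a common cause. In both, the policy maximizes the share of the response occupied by the token whose certainty it has inflated.

If any pattern is dominated, every executor with bounded certainty satisfies (3). The next result verifies (3) for two kinds of executor whose certainty can diverge.

**Corollary 4.5 (Tabular executors).** *Let the executor be a finite table of softmax rows, each with at most $V$ entries. Let its trainable rows follow (1).*

*(a) Sparse training. Suppose that every execution of each pattern $r$ draws at most $\varphi\ell_r$ tokens from trainable rows. Then $\rho\le\varphi\log V$. Hence collapse occurs whenever $\varphi\log V<\alpha m/(nK)$.*

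*(b) Dense training. Let $\ell_0=1$, and let all other patterns have length $L\ge3$. Patterns $2,\dots,K-1$ continue with gibberish, meaning tokens from rows that are initially uniform. Pattern $1$ has $L-2$ derivation rows followed by a non-uniform answer row. In each derivation row, one token continues the derivation and all others lead to gibberish. Let every row be trainable. If $K>2(L-1)$, collapse occurs from every initialization of the selection and derivation rows.*

Part (a) allows any branching and any sharing of rows within the executor. Part (b) shows that collapse does not require freezing any parameter.

### 4.5 Sampled Group-Relative Updates

We return to $N=1$ and fixed execution. Each step samples $G\ge2$ responses, with patterns $r^{(1)},\dots,r^{(G)}$. As in GRPO [14], their rewards are standardized to advantages $\hat A_g$ with mean zero and mean square one. All advantages are zero if the rewards are equal. The update is

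$$
\theta_r\leftarrow\theta_r+\frac\eta G\sum_{g=1}^G\hat A_g\big(\mathbf 1\{r^{(g)}=r\}-\pi_r\big).
\tag{4}
$$

Different executions of one pattern may have different rewards.

**Theorem 4.6 (Almost sure collapse).** *Let Assumption 4.1 hold, with a finite vocabulary. Suppose that there are two possible responses, from different patterns, such that the first has strictly larger reward for every $C\ge0$. Then for every $G\ge2$, every $\eta>0$ and every initial policy, $\pi_0\to1$ almost surely under (4).*

Neither response needs to belong to pattern $0$. The shortest pattern may start as the least likely, least confident and least accurate of all.

## 5 Case Studies

### 5.1 Collapse with Aligned Confidence

Take the following patterns, with a uniform initial policy.

| Pattern | Length | Confidence | Success rate |
|---|---|---|---|
| Guess | 2 | $0.2M$ | 0.1 |
| Careful derivation | 10 | $0.8M$ | 0.9 |
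| Sloppy derivation | 10 | $0.6M$ | 0.5 |

The envelope has one corner, at $x_1=1.5$, so $\tau_1=4.5$. For large $M$, accuracy rises from $0.5$ to nearly $0.9$. It stays there until time $e^{(4.5+o(1))M}$ and then falls to $0.1$. Sampled training has the same limit by Theorem 4.6.

### 5.2 Two Changes That Prevent It

First, delete the sloppy derivation. The logit of the careful derivation then satisfies $\dot\theta_1=0.4\,\pi_0\pi_1(1.5M-C)$. It increases toward the point where $C=1.5M$, and accuracy stays near $0.9$ forever. The collapse was therefore caused by a pattern that never had the highest reward.

Second, keep all three patterns but leave the certainty of the selection token out of the reward. The rewards become the constants $b_r$, and the policy converges to the most confident pattern, as in the fixed-reward theory [10]. Under Assumption 4.1, this change makes aligned confidence sufficient for optimal accuracy whenever that pattern is unique.

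## 6 Conclusions and Limitations

Self-certainty rewards a model for being decisive about its own choice of pattern. Averaging over tokens turns this into a growing preference for short or repeated patterns. We have shown that this preference eventually overrides correct confidence, and we have determined the resulting training curve.

The selection token is a free softmax row, as in [1]. We do not treat parameters shared between selection and execution, or general densely trained trees. The threshold (3) is proved sharp only for $n=N=1$. Update (4) omits the additional per-response loss normalization used in some GRPO implementations. The times in Theorem 4.3 concern the tabular flow and are not predictions of step counts for neural networks. We ran no experiments, so how much of the observed collapse is due to this mechanism remains to be measured.

## References

[1] X. Chen, T. Li, D. Zou. Reshaping reasoning in LLMs: A theoretical analysis of RL training dynamics through pattern selection. arXiv:2506.04695, 2025.

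[2] X. Zhao, Z. Kang, A. Feng, S. Levine, D. Song. Learning to reason without external rewards. arXiv:2505.19590, 2025.

[3] S. Agarwal et al. The unreasonable effectiveness of entropy minimization in LLM reasoning. arXiv:2505.15134, 2025.

[4] B. He et al. How far can unsupervised RLVR scale LLM training? arXiv:2603.08660, 2026.

[5] X. Jin, X. Zhao, W. Guo, X. Zhang, D. Song. When do intrinsic rewards work for code reasoning? A comprehensive study. arXiv:2606.20881, 2026.

[6] A. Huang et al. Self-improvement in language models: The sharpening mechanism. arXiv:2412.01951, 2024.

[7] P. Ding. Collective dynamics of self-reinforcement: How cross-task coupling drives policy collapse in unsupervised RLVR. arXiv:2610.37553, 2026.

[8] Z. Liu et al. Understanding R1-Zero-like training: A critical perspective. arXiv:2503.20783, 2025.

[9] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. JMLR, 2021.

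[10] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.

[11] J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. NeurIPS, 2024.

[12] A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

[13] J. Barzdukas et al. Demonstrating generalization failures via mixtures of conditional policies. arXiv:2607.03478, 2026.

[14] Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

[15] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

## Appendix A: Deferred Proofs

The letter $c$ denotes a positive constant that may change from line to line. A *leader* is a pattern with the largest logit.

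### A.1 Dynamics of the Selection Row

Every flow above has the form $\dot\theta_r=\pi_rA_r$, where $\sum_r\pi_rA_r=0$ and

$$
|A_r|\le c\big(1+\|\theta\|_\infty+\log(1+t)\big).
\tag{5}
$$

In Section 4.4 this bound uses $\rho<\infty$. Solutions therefore exist for all time and preserve $\sum_r\theta_r=0$. Define

$$
u_r=e^{-\theta_r},\qquad s(t)=\int_0^t\frac{dt'}{Z(t')},
$$

and let $U$ be the running maximum of $\max_ru_r$. Since $u_r\pi_r=1/Z$,

$$
\frac{du_r}{ds}=-A_r,\qquad \prod_ru_r=1,\qquad t=\int_0^sZ\,ds' .
\tag{6}
$$

We also use the elementary bounds

$$
\max_r\theta_r-\log K\le C\le\max_r\theta_r,\qquad
\frac{\log\max_ru_r}{K-1}\le\max_r\theta_r\le(K-1)\log U .
\tag{7}
$$

**Lemma A.1.** *As $t\to\infty$, we have $s\to\infty$, $U=O(s\log s)$ and $t\le s^{K+o(1)}$.*

*Proof.* By (6) and (7), $t\le KsU^{K-1}$ and $\|\theta\|_\infty\le(K-1)\log U$. Integrating (5) gives

$$
U\le U(0)+cs\big(1+\log U+\log(1+s)\big).
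$$

If $s$ were bounded, then $U$ and $t$ would be bounded too. So $s\to\infty$, and the same inequalities give both estimates. ∎

### A.2 Proof of Theorem 4.2

Suppose that some $C^*\ge0$ makes all rewards equal. The function $C$ takes every value in $[0,\infty)$, and a policy with $C=C^*$ is stationary. So statement 2 fails.

Now assume statement 1. Let $X(s)=\int_0^sC\,ds'$. By (6),

$$
u_r-u_{r'}=u_r(0)-u_{r'}(0)+s\big(R_{r'}(X/s)-R_r(X/s)\big).
\tag{8}
$$

The function $\max_rR_r(x)-\min_rR_r(x)$ is positive on $[0,\infty)$ and has finitely many affine pieces. It is therefore bounded below by a positive constant. Since $X/s\ge0$, (8) gives $\max_ru_r\ge cs-O(1)$.

Lemma A.1 and (7) now give $C\to\infty$, so $X/s\to\infty$. Pattern $0$ has the largest slope, so (8) yields $u_r-u_0\to\infty$ for every $r\ne0$. Eventually $u_0=\min_ru_r\le1$. Hence $\pi_r/\pi_0=u_0/u_r\to0$.

A KL penalty replaces $R_r$ in (2) by $\tilde R_r=R_r-\beta(\theta_r-\theta_r(0))$. Consider the open set

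$$
\Omega=\{\theta:\ \theta_0>B,\ \ \theta_0>\theta_r\text{ for all }r\ne0\}.
$$

In $\Omega$ we have $\theta_0-\theta_r\le K\theta_0$. For $\beta\le\alpha/(2K)$ and a large $B$ independent of $\beta$, it follows that

$$
\tilde R_0-\tilde R_r\ge(\alpha-\beta K)\theta_0-O(1)\ge1 .
$$

Thus $\theta_0$ increases and $d(u_r-u_0)/ds\ge1$. So $\Omega$ is forward invariant, and $\pi_0\to1$ there by Lemma A.1. The trajectory with $\beta=0$ enters $\Omega$ in finite time. By continuous dependence on $\beta$, so does the trajectory for every sufficiently small $\beta$. ∎

### A.3 Proof of Theorem 4.3

We first locate the switches in the clock $s$, and then convert them to training time. Put

$$
\kappa=K-2,\qquad \sigma=Ms,\qquad v=\frac{\log\sigma}M,\qquad v_j=\frac{2x_j}\kappa,\qquad P=\sigma^\kappa .
$$

Let $z=C/M$ and $x=\sigma^{-1}\int_0^\sigma z\,d\sigma'$. Then

$$
u_r-u_{r'}=O(1)+\sigma\big(f_{r'}(x)-f_r(x)\big),\qquad
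\frac{dx}{d\log\sigma}=z-x,\qquad t=\frac1M\int_0^\sigma Z\,d\sigma' .
\tag{9}
$$

The symbols $\lesssim$ and $\asymp$ hide constants independent of $M$. We work in the range $v\le\max\{\tau,v_J\}+1$, which contains the time $e^{M\tau}$ because $Z\ge K$. Fix a small $\delta>0$, and let $M$ be large.

**Basic estimates.** By (7) and (9), $U\lesssim(1+\sigma)(1+M^{-1}\log U)$. In our range this gives $U\lesssim1+\sigma$. Hence $z$ and $x$ are bounded, and

$$
t\lesssim(1+\sigma)^K.
\tag{10}
$$

Order the $u_r$ as $u_{(1)}\le u_{(2)}\le\cdots$, and let $g=u_{(2)}-u_{(1)}$. At most two lines attain the envelope at any point. So for $\sigma$ above a large constant $\sigma_0$, (9) gives $u_{(i)}\asymp\sigma$ for all $i\ge3$. The product constraint then reads $u_{(1)}(u_{(1)}+g)\asymp1/P$. Since $Z\asymp1/u_{(1)}$,

$$
Z\asymp\sqrt P+Pg,\qquad
1-\max_r\pi_r\lesssim\frac{u_{(1)}}{u_{(2)}}\asymp\big(1+g\sqrt P\big)^{-2}.
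\tag{11}
$$

In particular $z\ge\kappa v/2-O(1/M)$. Averaging over $\sigma$ gives

$$
x\ge\kappa v/2-O(1/M).
\tag{12}
$$

For $1\le j\le J$, let $g_j=u_{r_{j+1}}-u_{r_j}$ and $\alpha_j=a_{r_{j+1}}-a_{r_j}>0$. Then

$$
g_j=O(1)+\alpha_j\sigma(x_j-x),\qquad \frac{dg_j}{d\sigma}=\alpha_j(x_j-z).
$$

If $|g_j|/\sigma$ is below a small constant, then $x$ is near $x_j$ and $g=|g_j|$. Enlarge $\sigma_0$ so that this applies whenever $|g_j|\le1$. Since $x(\sigma_0)=O(1/M)$, we can also arrange that $g_j(\sigma_0)>1$.

**Step 1: No switch occurs early.** We claim that, for $\sigma\ge\sigma_0$ and $v\le v_j-\delta$,

$$
g_j\ge\min\big\{1,\ e^{M(x_j-\kappa\delta/4)}/P\big\}.
$$

Here $\sqrt P\le e^{M(x_j-\kappa\delta/2)}$. At a point of equality, (11) gives $z<x_j$, so $g_j$ is strictly increasing. The right side is nonincreasing, which proves the claim. Consequently

$$
g_j\sqrt P\ge\min\{\sqrt P,\ e^{M\kappa\delta/4}\}\qquad\text{for }v\le v_j-\delta .
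\tag{13}
$$

**Step 2: Each switch occurs and is permanent.** Let $\sigma_j$ be the first $\sigma\ge\sigma_0$ with $g_j\sqrt P=-e^{M\delta}$. Fix a small $\delta'>0$. Step 1 shows that $\sigma_j$ comes after $v=v_j-\delta'$. At $v=v_j+\delta'$, (12) gives $g_j\le-1$, and $\sqrt P>e^{M\delta}$. So $\sigma_j$ comes before that point. Therefore $\sigma_j=e^{M(v_j+o(1))}$.

At $\sigma_j$ we have $|g_j|\le1$ and $P|g_j|=e^{M(x_j+\delta+o(1))}$. Whenever $g_j$ takes this same value at some $\sigma\ge\sigma_j$, (11) gives $z>x_j$, so $g_j$ is strictly decreasing. Hence

$$
g_j\sqrt P\le-e^{M\delta}\qquad\text{for }\sigma\ge\sigma_j .
\tag{14}
$$

**Step 3: We have $t(\sigma_j)\le e^{M(\tau_j+O(\delta))}$.** Let $\omega=\max\{v_{j-1},\,x_j/(K-1)\}$. Then $\omega<v_j$ and $K\omega\le\tau_j$. By (10), the time spent up to $v=\omega+3\delta$ satisfies the bound.

For $v\ge\omega+2\delta$, (12) keeps $x$ a fixed distance above $x_{j-1}$. So if $g_j>0$, pattern $r_j$ is the leader and $g\gtrsim g_j$. Put $h=e^{M(x_j+\delta)}/P$. In this range $h/\sigma=o(1)$, and so $dh/d\sigma=o(1)$.

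Whenever $g_j\ge h$, (11) gives $z\ge x_j+\delta/2$, and thus $dg_j/d\sigma\le-\alpha_j\delta/2$. Since $g_j\lesssim\sigma$ at $v=\omega+2\delta$, it follows that $g_j\le h$ for all $v\ge\omega+3\delta$.

From that point until $\sigma_j$, we have $-e^{M\delta}/\sqrt P\le g_j\le h$. Then (11) gives $Z\le e^{M(x_j+\delta+o(1))}$. This period lasts at most $e^{M(x_j+v_j+\delta+o(1))}$ in training time. Finally, $x_j+v_j=Kx_j/\kappa\le\tau_j$.

**Step 4: At $v=v_j-\delta$, we have $t\ge e^{M(\tau_j-O(\delta))}$.** Integrating $Z\gtrsim\sqrt P$ gives

$$
t\gtrsim\sigma^{K/2}/M\ge e^{M(Kx_j/\kappa-O(\delta))}.
$$

This suffices for $j=1$. For $j\ge2$, Step 1 gives $x\le x_{j-1}+o(1)$ at $v=v_{j-1}-\delta$. By (12), $x$ then crosses the middle third of $[x_{j-1},x_j]$ before $v=v_j-\delta$.

Since $dx/d\log\sigma$ is bounded, $\log\sigma$ increases by at least a constant during the crossing. Throughout it, $g\asymp\sigma$ and $Z\asymp\sigma^{K-1}$. Hence $t\gtrsim e^{MK(v_{j-1}-\delta)}/M$. As $Kv_{j-1}=2Kx_{j-1}/\kappa$, this gives the other term in $\tau_j$.

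**Conclusion.** Let $\tau\in(\tau_{j-1},\tau_j)$, and take $\delta$ small. By Steps 3 and 4, the time $e^{M\tau}$ has $\sigma\ge\sigma_{j-1}$ and $v\le v_j-\delta$. Also $\sigma\to\infty$ by (10). Then (13) and (14) give $g_j\sqrt P\to+\infty$ and $g_{j-1}\sqrt P\to-\infty$. Conditions involving a nonexistent corner are omitted when $j=1$ or $j=J+1$.

It follows that $x$ is within $o(1)$ of the interval on which $r_j$ attains the envelope. By (9), $r_j$ is the leader and $g\sqrt P\to\infty$. Now (11) gives $\pi_{r_j}\to1$. ∎

### A.4 Proof of Theorem 4.4

We compute the advantages, show that pattern $0$ takes the lead at a time when $C$ is large, and then show that $C$ stays large.

**The advantages.** Keep the notation $R_r=(C+S_r(t))/\ell_r$. For $k<N$, a response with $k$ fillers followed by pattern $r\ne0$ has expected reward

$$
\frac{k(C+S_0)+C+S_r}{k\ell_0+\ell_r}=R_0-D_{k,r},\qquad
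D_{k,r}=\frac{\ell_r(R_0-R_r)}{k\ell_0+\ell_r}.
\tag{15}
$$

The response with $N$ fillers has expected reward $R_0$. Set $D_{N,r}=0$, and let

$$
E_k=\sum_{i=k}^{N-1}\pi_0^{\,i-k}\sum_{r\ne0}\pi_rD_{i,r}
$$

be the expected shortfall from $R_0$ after $k$ fillers. Summing the policy gradient over visits to the selection context gives

$$
A_0=\sum_{k<N}\pi_0^k(E_k-E_{k+1}),\qquad
A_r=\sum_{k<N}\pi_0^k(E_k-D_{k,r})\quad(r\ne0).
$$

These satisfy $|A_r|\le N\max_{r'}R_{r'}$, so Lemma A.1 applies. In particular, all rewards are $O(\log s)$.

Choose $\rho/\alpha<\gamma'<\gamma<m/(nK)$. If $C\ge\gamma'\log t$, then for every $r\ne0$,

$$
R_0-R_r\ge(\alpha\gamma'-\rho-o(1))\log t .
$$

For large $t$, each $D_{k,r}$ is then nonnegative and decreasing in $k$. Also

$$
E_k-E_{k+1}=\sum_{i=k}^{N-1}\pi_0^{\,i-k}\sum_{r\ne0}\pi_r(D_{i,r}-D_{i+1,r}),
$$

and $E_k\le N(1-\pi_0)R_0$. Thus at all large times with $C\ge\gamma'\log t$,

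$$
\frac{du_0}{ds}\le-(1-\pi_0),\qquad
\frac{du_r}{ds}\ge1-c(1-\pi_0)\log s\quad(r\ne0).
\tag{16}
$$

**Bounds on $Z$.** If $f$ dominates $j$, then (15) gives $A_f-A_j\ge\delta/\ell_f$ at all times. So $u_j\ge cs$ for large $s$. Apply $\prod_ru_r=1$, first to all $n+1$ undominated patterns and then to the $n$ of them other than $0$. This gives

$$
Z\ge cs^{m/(n+1)},\qquad Z\ge c(s^mu_0)^{1/n}.
\tag{17}
$$

If pattern $0$ is not a leader, the product constraint also gives

$$
Z\le KU^{K-2}u_0\le s^{K-2+o(1)}u_0 .
\tag{18}
$$

**Step 1: At arbitrarily large times, pattern $0$ is a leader and $C\ge\gamma\log t$.** Suppose not. Then at every large time with $C\ge\gamma\log t$, pattern $0$ is not a leader. At such times $\pi_0\le1/2$, and so $du_0/ds\le-1/2$.

Let $\lambda=\limsup\log t/\log s$, which is at most $K$. Fix $\lambda'>\lambda$ with $n\gamma\lambda'<m$. If $s$ is large and $u_0\ge s^{n\gamma\lambda'-m}$, then (17) gives $Z\ge cs^{\gamma\lambda'}\ge Kt^\gamma$. Hence $du_0/ds\le-1/2$. The curve $s^{n\gamma\lambda'-m}$ has slope tending to zero, so eventually

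$$
u_0\le s^{n\gamma\lambda'-m}.
$$

At each large time, either $Z<Kt^\gamma$ or (18) applies. Since $K-2-m=n-1$, both cases give $Z\le s^{n-1+n\gamma\lambda'+o(1)}$. Integrating and letting $\lambda'\downarrow\lambda$ yields $\lambda\le n+n\gamma\lambda$. Therefore

$$
\gamma\lambda\le\frac{n\gamma}{1-n\gamma}<\frac m{n+1}.
$$

The first bound in (17) now gives $C\ge\gamma\log t$ at every large time. So $du_0/ds\le-1/2$ forever, which contradicts $u_0>0$.

**Step 2: From such a time onward, $C\ge\gamma'\log t$.** Take a large time $t_1$ from Step 1, and let $s_1=s(t_1)$. Then $\theta_0(t_1)\ge\gamma\log t_1$ and $u_0(t_1)\le1$. Consider the maximal interval starting at $s_1$ on which $C\ge\gamma'\log t$. The constants below do not depend on $t_1$.

By (16), $\theta_0$ is nondecreasing on this interval. Moreover, the set where pattern $0$ is not a leader has $s$-measure at most $2$. So each point is preceded, within distance $2$, by a point where pattern $0$ leads. By (17),

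$$
e^{\theta_0}\ge cs^{m/(n+1)}
$$

throughout the interval.

Where pattern $0$ leads, $Z\le Ke^{\theta_0}$. Up to $s$, these points contribute at most $Kse^{\theta_0(s)}\le ce^{\theta_0(s)K/m}$ to the training time. At the remaining points, (18) gives

$$
Z\le cs^{K-1}e^{-\theta_0}\le ce^{\theta_0nK/m}.
$$

Since $nK/m<1/\gamma$, we obtain $t\le t_1+ce^{\theta_0nK/m}\le ce^{\theta_0/\gamma}$. By (7), $C\ge\gamma\log t-O(1)$. This strictly exceeds $\gamma'\log t$ if $t_1$ is large, so the interval has no right endpoint.

**Step 3: Convergence.** Now (16) holds for all $s\ge s_1$. Its first inequality gives $\int_{s_1}^\infty(1-\pi_0)\,ds\le1$. The second then gives $u_r\ge s-s_1-c\log s\to\infty$ for $r\ne0$. Since $u_0\le1$, we conclude that $\pi_0\to1$.

**Sharpness.** Let $N=1$ and $m=K-2$, and take any $\gamma$ with $m/K<\gamma\le(K-1)/K$. Give all patterns other than $0$ a common length $L$. Put

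$$
\Gamma(t)=\gamma\log(1+t)+B,\qquad S_1=L\alpha\Gamma,\qquad S_r=0\quad(r\ne1).
$$

Then $n=1$ and $\rho=\alpha\gamma$. Also $R_1-R_0=\alpha(\Gamma-C)$, and $R_1-R_j=\alpha\Gamma$ for $j\ge2$.

Start from the uniform policy. Pattern $1$ immediately becomes the unique leader. Suppose that $u_0=u_1$ at a first time $T>0$. Then $C(T)\ge\Gamma(T)$.

If $\theta_1=\gamma\log(1+t)$ at some $t\le T$, then all reward gaps of pattern $1$ are at least $\alpha B$. For $B>K^2/\alpha$, it follows that

$$
\dot\theta_1\ge\alpha B\,\pi_1(1-\pi_1)\ge\frac{\alpha B}{K^2}e^{-\theta_1K/(K-1)}>\frac\gamma{1+t}.
$$

So $\theta_1\ge\gamma\log(1+t)$ on $[0,T]$, and $s(T)\le(1+T)^{1-\gamma}/(1-\gamma)$.

Integrating (6) gives $U\le1+s\big((K-1)\log U+\Gamma\big)$. Hence

$$
\log U(T)\le(1-\gamma)\log(1+T)+O(\log\Gamma(T)),
$$

uniformly in large $B$. At time $T$ we have $2\theta_1=\sum_{j\ge2}\log u_j\le m\log U$. Thus

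$$
\Gamma(T)\le C(T)\le\theta_1(T)\le\frac{m(1-\gamma)}{2\gamma}\,\Gamma(T)+O(\log\Gamma(T)).
$$

The coefficient is below $1$ because $\gamma>m/(m+2)$. Since $\Gamma(T)\ge B$, this is impossible for large $B$. So $\pi_0<\pi_1$ for all $t>0$. ∎

### A.5 Proof of Corollary 4.5

**(a)** We first bound how fast any softmax row can gain certainty. Fix a time $t$. Let $B$ be one plus the largest self-certainty of any row during $[0,t]$. All rewards are at most $B$, and responses have bounded length. So the centered logits $w$ of a trainable row with $d$ entries satisfy

$$
\sum_aw_a=0,\qquad |\dot w_a|\le cB\,\mathrm{softmax}(w)_a .
$$

Order them as $w_{(1)}\ge\dots\ge w_{(d)}$. Let $T_k$ be the sum of the largest $k$, and let $M_k\ge0$ be its supremum on $[0,t]$. Note that $M_d=0$.

We have $w_{(k+1)}\le M_{k+1}-T_k$ and $w_{(1)}\ge T_k/k$. Since $T_k$ is minus the sum of the remaining logits, almost everywhere

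$$
\dot T_k\le cB\,e^{w_{(k+1)}-w_{(1)}}\le cB\exp\Big(M_{k+1}-\frac{k+1}kT_k\Big).
$$

Integrating gives

$$
\frac{M_k}k\le\frac{M_{k+1}}{k+1}+\frac{\log(c+cBt)}{k+1}.
$$

Summing over $k$ yields $M_1\le(\log d)\log(c+cBt)$. The self-certainty of the row is at most $M_1$.

Apply this to all trainable rows, including the selection row. It gives $B\le c+c\log(c+cBt)$, so $B=O(\log t)$. Each trainable execution row therefore has self-certainty at most $(\log V+o(1))\log t$. The other rows have constant self-certainty. Hence $\rho\le\varphi\log V$, and Theorem 4.4 applies.

**(b)** The token chosen in the answer row or in a gibberish row does not affect the reward. These rows have zero gradient and remain fixed.

In a derivation row, all derailing tokens have the same action value, and the continuing token has a larger one. So the derailing logits decrease, while the continuing logit $w_*$ increases. By part (a), rewards are $O(\log t)$. Therefore

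$$
\frac d{dt}e^{w_*}\le O(\log t)\sum_{a\ne*}e^{w_a}=O(\log t).
$$

Each derivation row thus has self-certainty at most $(1+o(1))\log t$, which gives $\rho\le(L-2)/L$.

The probability that pattern $1$ reaches its answer row is nondecreasing, so $S_1$ is bounded below by a positive constant. Also $S_j=0$ for $j\ge2$. Hence $m=K-2$, $n=1$ and $\alpha=(L-1)/L$. Condition (3) follows from $(L-2)/(L-1)<(K-2)/K$, which is equivalent to $K>2(L-1)$. ∎

### A.6 Proof of Theorem 4.6

We use Lévy's extension of the Borel–Cantelli lemmas [15, Section 12.15]. For adapted events, the following holds almost surely. If the sum of their conditional probabilities is finite, only finitely many occur. Otherwise, their count is asymptotic to that sum.

**One update.** The advantages sum to zero, so the term $-\pi_r$ in (4) cancels. Only sampled patterns move, the logits still sum to zero, and $\sum_r|\Delta\theta_r|\le\eta$.

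Suppose that the rewards in a group are not all equal. Since the advantages have mean zero and mean square one, $\hat A_{\max}|\hat A_{\min}|\ge1$. Each of these two numbers is at most $G-1$ times the other, so both are at least $G^{-1/2}$. The sum of the $k$ largest advantages is concave in $k$. It is therefore at least $G^{-1/2}$ for $1\le k<G$.

Choose $C^\circ>0$ such that, whenever $C>C^\circ$, every response of pattern $0$ outscores every other response. For such $C$, the logit $\theta_0$ increases by at least $\eta G^{-3/2}$ if the group contains both pattern $0$ and another pattern. Otherwise $\theta_0$ is unchanged.

**Step 1: Eventually $C>C^\circ$.** By (7), the set $\mathcal B=\{\theta_0>C^\circ+\log K\}$ is absorbing, and $C>C^\circ$ on it.

Let $y,y'$ be the two responses in the hypothesis, and let $j$ be the pattern of $y'$. Necessarily $j\ne0$. From the compact set $\{C\le C^\circ\}$, consider the following sequence of groups.

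First take groups with one copy of $y$ and $G-1$ copies of $y'$. Each lowers $\theta_j$ by a fixed amount. After a bounded number of them, $\theta_j<-(K-1)(C^\circ+\log K)$, which forces $C>C^\circ$ by (7). Then take groups with one response of pattern $0$ and $G-1$ copies of $y'$. These lower $\theta_j$ further and raise $\theta_0$ by a fixed amount each.

This sequence reaches $\mathcal B$ in a bounded number of steps, with probability bounded below. So almost surely $\{C\le C^\circ\}$ is visited only finitely often. In particular, $\theta_0$ is eventually nondecreasing.

**Step 2: $\theta_0\to\infty$.** Let $q_k=\pi_0(1-\pi_0)$ at step $k$, and let $Q_k=\sum_{i\le k}q_i$. Suppose that $Q_k$ stays bounded.

If $r\ne0$ and $\theta_r\le\theta_0$, the group contains $r$ with probability at most $G\min\{\pi_0,1-\pi_0\}\le2Gq_k$. This happens only finitely often. So eventually $\theta_r$ moves only when it exceeds $\theta_0$, and hence it is bounded below.

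The logits sum to zero, so all of them are bounded. Then $q_k$ is bounded away from zero, a contradiction. Thus $Q_k\to\infty$ almost surely.

A group contains both pattern $0$ and another pattern with probability at least $q_k$. Hence $\theta_0\ge cQ_k$ for all large $k$.

**Step 3: The other logits fall behind.** Let $\Phi=\sum_{r\ne0}\max\{\theta_r,0\}$. Eventually $\sum_{r\ne0}\Delta\theta_r=-\Delta\theta_0\le0$ at each step. Then $\Phi$ cannot increase if the group contains at most one distinct pattern other than $0$. It also cannot increase if all such patterns in the group have logits above $\eta$.

An increase therefore requires two distinct patterns other than $0$, one of which has logit at most $\eta$. This has conditional probability at most

$$
G^2Ke^{\eta-\theta_0}\,\pi_0(1-\pi_0)=o(q_k).
$$

Each increase is at most $\eta$, so $\Phi=o(Q_k)$ almost surely. By Step 2, $\theta_0-\theta_r\ge cQ_k-\Phi\to\infty$ for every $r\ne0$. Hence $\pi_0\to1$. ∎
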